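\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{\bf Markov Superpositions of Bounded Count Series\\ and Sturmian Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which bounded count series stay Markov under superposition. Let $X$ be a stationary, irreducible and aperiodic Markov chain of finite order with finitely many integer values. We prove that the sum of $M$ independent copies of $X$ is Markov of some finite order either for every $M$ or for only finitely many $M$. The first case occurs exactly when $X$ is, up to a constant, a finite moving average of an i.i.d.\ sequence or of a binomial Sturmian chain, with a moving average polynomial that vanishes at no root of unity. Binomial Sturmian chains are assembled from binary chains of order $n$ that have only $n+1$ words of length $n$. If one Markov order works for all $M$ and $X$ is not i.i.d., then its marginal distribution is binomial up to location and scale. The same family answers a question about one-dimensional lattice gases, and gives explicit binomial AR$(p)$ models.
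\end{abstract}

\noindent MSC primary 60J10, secondary 62M10, 37B10, 82B20

\section{Introduction}

Adding independent copies of a simple process is one of the basic ways to build a count series. Copies of a two-state Markov chain add up to the binomial AR(1) model of McKenzie (1985). That sum is again a Markov chain, so its likelihood and forecasts are explicit. Blight (1989) and Cui and Lund (2009) obtained richer autocovariances by superposing renewal processes. Koshkin and Cui (2011) showed that these autocovariances are of ARMA type for nonlattice lifetimes with rational generating functions. They also asserted that a constant hazard rate after lag $p$ makes the superposition Markov of order $p$. That assertion is incorrect in general (see Section~\ref{s7}), but it raises a question that is not tied to renewal processes. What are all the Markov models that can be obtained by superposing an arbitrary number of identical components?

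For a given chain and a given number of copies the question is one of lumpability, see Kemeny and Snell (1960) and Gurvits and Ledoux (2005). Such criteria test a chain but do not list the solutions. Classifications are known under additional assumptions. Shiga and Watanabe (1973) treat diffusions that are additive for all starting points. Kr\"uhner and Larsson (2018) study continuous time affine processes on compact state spaces and classify them in dimensions one and two. Wolpert and Brown (2021) classify first order count chains that are reversible and infinitely divisible.

We answer the question for all stationary, irreducible and aperiodic chains of finite order with finitely many integer values, see Theorem~\ref{T:main}. No renewal, affine or reversible structure is assumed, and the Markov order of the sum may depend on the number of copies. Apart from i.i.d.\ sequences, the building blocks are binary chains whose words of a given length code an irrational rotation. The simplest of them are renewal processes with a dead time, but in general they are not renewal processes. The proof has three parts. We first remove a moving average factor. A local limit theorem then shows that the remaining process is autoregressive under every exponential tilting. Finally, the tiltings generate a semisimple Lie algebra, which is identified by counting roots.

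The last step, Theorem~\ref{T:rigid}, also has a meaning in statistical mechanics. Percus (1976, 1977, 1982) found exact local free energy functionals for hard rods, the Ising chain and sticky rods; see Bakhti et al.\ (2013) for rods on a lattice. In these models the direct correlation function has a fixed finite range in every external field. Theorem~\ref{T:rigid} lists all mixing, translation invariant, finite range lattice gases on $\Z$ with bounded occupation numbers that have this property.

Section~\ref{s2} fixes the setting, and Section~\ref{s3} introduces Sturmian chains and states the two theorems. The three parts of the proof occupy Sections~\ref{s4}, \ref{s5} and \ref{s6}. In Section~\ref{s7} we describe the resulting binomial series explicitly. Section~\ref{s8} concludes.

\section{Superposed count processes}\label{s2}

Let $X=(X_t)_{t\in\Z}$ be a stationary process with finitely many values. A \emph{word} of $X$ is a finite string of consecutive values that has positive probability. A \emph{trajectory} is a two-sided sequence all of whose finite blocks are words. We call $X$ a \emph{chain} if it is nonconstant, integer-valued and Markov of some order $m\ge1$, and if
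\[
S_t=(X_{t-m+1},\ldots,X_t)
\]
is irreducible and aperiodic on the set $\cS$ of words of length $m$. The last condition is equivalent to mixing. Markov orders are not required to be minimal. The superposition of $M$ independent copies of $X$ is
\[
X^{(M)}_t=X_{1,t}+\cdots+X_{M,t},
\]
and $B$ denotes the backward shift, $BX_t=X_{t-1}$. Every chain has the following property.

\medskip\noindent
(N) \emph{No nontrivial linear combination of $X_1,\ldots,X_n$ is a function of $(X_t)_{t\le0}$, or of $(X_t)_{t>n}$.}

\medskip\noindent
Otherwise some $X_t$ would be determined by its past or by its future. Every state would then have a single successor or a single predecessor, and aperiodicity would leave only one state. In particular, covariance matrices of blocks are nonsingular.

We say that $W$ is a \emph{block function} of $X$ if $W_t$ is a fixed function of $X_{t-r},\ldots,X_{t+r}$ for some $r$. The next fact is standard.

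\begin{lemma}\label{L:block}
If two finite-valued stationary processes are block functions of each other and one is Markov of finite order, then so is the other.
\end{lemma}
\begin{proof}
Let $W$ have order $k$, and let $r$ serve in both directions. For $n\ge k+4r$, prescribing $X_1,\ldots,X_n$ amounts to prescribing $W$ on $[r+1,n-r]$, an event concerning $(W_t)_{t\le r}$, and an event concerning $(W_t)_{t>n-r}$. These two parts of $W$ therefore stay independent. They determine $(X_t)_{t\le0}$ and $(X_t)_{t>n}$ respectively.
\end{proof}

A \emph{field} is a real sequence $h=(h_t)$ that is finitely supported or periodic. In the first case $P_h$ is the law with density proportional to $e^{h\cdot X}$, where $h\cdot X=\sum h_tX_t$. If $h$ has period $L$, then $P_h$ is the limit of these laws for the restrictions of $h$ to $(-jL,jL]$. The limit exists by the Perron--Frobenius theorem, and is stationary and mixing under the shift by $L$. Under any $P_h$ the states $S_t$ form a time-inhomogeneous Markov chain with the original set of possible transitions. Probabilities of words are real analytic in $h$ when the support or the period is fixed.

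Tilting each copy by $h$ tilts $X^{(M)}$ by $h$. Since the density is a product over times, a superposition that is Markov of order $k$ remains so in every field.

We say that $X$ is \emph{AR$(k)$ in the field $h$} if, under $P_h$ and for every $t$, the best affine predictor of $X_t$ from its whole past involves only $X_{t-1},\ldots,X_{t-k}$. Equivalently, the inverse covariance matrix of every block vanishes at distance greater than $k$ from the diagonal. Up to sign, the off-diagonal entries of this inverse are the direct correlation function of the lattice gas $X$.

\section{Sturmian chains}\label{s3}

By (N), a chain has at least $n+1$ words of length $n$. A \emph{Sturmian chain of order $n\ge1$} is a chain with values in $\{0,1\}$ that is Markov of order $n$ and has exactly $n+1$ words of length $n$. For $n=1$ these are the mixing two-state chains. All possible sets of words are listed in Theorem~\ref{T:words}.

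Take $Nd$ independent copies $\eta^{i,j}$ of a Sturmian chain, where $N,d\ge1$, and put
\begin{equation}\label{e:bin}
W_{ds+j}=\sum_{i=1}^N\eta^{i,j}_s,\qquad s\in\Z,\quad 0\le j<d.
\end{equation}
We call $W$ a \emph{binomial Sturmian chain}. It interleaves $d$ independent superpositions and has a binomial marginal distribution.

\begin{theorem}\label{T:main}
For a chain $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $X^{(M)}$ is Markov of finite order for infinitely many $M$.
\item[(b)] $X^{(M)}$ is Markov of finite order for every $M$.
\item[(c)] $X$ has the law of $c+\theta(B)W$, where $c$ is a constant, $W$ is an i.i.d.\ chain or a binomial Sturmian chain, and $\theta$ is a real polynomial that vanishes at no root of unity.
\end{enumerate}
A single order works for infinitely many $M$ if and only if (c) holds with a constant $\theta$. In that case a single order works for all $M$.
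\end{theorem}

\begin{theorem}\label{T:rigid}
Let $X$ be a chain. There is a $k$ such that $X$ is AR$(k)$ in every finitely supported field if and only if $X$ is i.i.d.\ or has the law of $c+aW$, with $c,a$ constants and $W$ a binomial Sturmian chain.
\end{theorem}

Both theorems are proved in Section~\ref{s6}. Their sufficiency parts rest on a simple observation.

\begin{lemma}\label{L:suff}
If the Sturmian chain in \eqref{e:bin} has order $n$, then $W$ and all its superpositions are Markov of order $dn$, and $W$ is AR$(dn)$ in every field.
\end{lemma}
\begin{proof}
The residue classes modulo $d$ are independent in every field, so let $d=1$. By (N) the $n+1$ words of length $n$ are affinely independent. Hence the indicator of each of them is an affine function of the word. The number of copies showing that word at times $t-n,\ldots,t-1$ is then an affine function of $W_{t-n},\ldots,W_{t-1}$. Given the past of all copies, these numbers determine the law of $W_t$, and its mean is linear in them, in any field. Superposition only changes $N$.
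\end{proof}

\section{Moving average factorization}\label{s4}

This section uses polynomial matrices in the manner of linear systems theory (Polderman and Willems, 1998). Let $f$ be a vector indexed by the possible transitions of $S_t$. Write $\partial^-f$ and $\partial^+f$ for the vectors on $\cS$ obtained by summing $f$ over transitions with a given initial or final state. Write $x(f)$ for the sum of the entries of $f$ weighted by the last letter of the final state. The \emph{mass} of a vector is the sum of its entries.

A \emph{flow} is a sequence $(f_t)$ with $\partial^-f_t=\partial^+f_{t-1}$, and its \emph{output} is $(x(f_t))$. A nonnegative integer flow of mass $M$ splits into $M$ paths, so its output is a trajectory of $X^{(M)}$.

Call a chain \emph{reduced} if it satisfies no identity
\begin{equation}\label{e:cob}
X_t=c+g(S_{t-1})-z\,g(S_t),\qquad g:\cS\to\C,\quad c\in\C,\quad z\in\C\setminus\{0\}.
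\end{equation}
Consider the operator $R(z)f=(\partial^-f-z\,\partial^+f,\ x(f))$, where both $f$ and the first component of the image are restricted to mass zero. Flows of mass zero and output $\delta$ are the solutions of $R(B)f=(0,\delta)$.

\begin{lemma}\label{L:factor}
For a reduced chain, $R(z)$ has a right inverse with entries in $\Q[z,z^{-1}]$. Every chain can be written as
\begin{equation}\label{e:factor}
X=c+\theta(B)W,\qquad \theta\in\Q[z],\quad\theta(0)\ne0,
\end{equation}
where $W$ is a reduced chain and a block function of $X$.
\end{lemma}
\begin{proof}
If $R(z)$ is not onto for some $z\neq0$, then $g(S_{t-1})-zg(S_t)-\gamma X_t$ is constant for some $g$ and $\gamma$, with $g$ nonconstant or $\gamma\ne0$. If $\gamma=0$, then $g(S_t)$ is determined by $S_0$. This makes $g$ constant, because all states can be reached from a given state in the same number of steps. If $\gamma\ne0$ we obtain \eqref{e:cob}. For a reduced chain $R(z)$ is therefore onto for all $z\ne0$, and the Smith normal form over $\Q[z,z^{-1}]$ gives the right inverse.

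Every chain has two distinct trajectories that differ at only finitely many times. Their difference $\delta$ defines a nonzero Laurent polynomial $\sum\delta_tz^t$. If \eqref{e:factor} holds with $W$ an integer-valued block function of $X$, then $\theta$ divides this polynomial. So we can choose such a representation with $\deg\theta$ maximal. By Lemma~\ref{L:block}, $W$ is a chain.

Suppose that $W$ satisfies \eqref{e:cob}. The same divisibility argument shows that $z$ is algebraic. Let $q(\zeta)=\zeta^s+\sum_{i<s}q_i\zeta^i$ be its minimal polynomial. Since \eqref{e:cob} is linear in $g$ and $c$, we may take their values in $\Q(z)$. Write $g(S_t)=\sum_{i<s}G_{i,t}z^i$ with rational $G_{i,t}$. Comparing coefficients gives, up to additive constants,
\[
W=BG_0+q_0G_{s-1},\qquad G_{i-1}=BG_i+q_iG_{s-1}\quad(1\le i<s).
\]
Thus $W=c'+q(B)G_{s-1}$. After scaling $G_{s-1}$ to integer values, this contradicts maximality.
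\end{proof}

\begin{lemma}\label{L:glue}
Suppose that $q=\deg\theta\ge1$ in the factorization of Lemma~\ref{L:factor}. For each $k\ge1$ there is an $M_0$ such that $X^{(M)}$ is not Markov of order $k$ when $M\ge M_0$. If $\theta$ vanishes at a root of unity, then $M_0$ can be chosen independently of $k$.
\end{lemma}
\begin{proof}
Choose a finitely supported rational sequence $\delta$, not identically zero on $[1-q,0]$, with $\theta(B)\delta=0$ on $[1,k]$. If $\theta$ has a cyclotomic factor, take instead a nonzero periodic rational solution of $\theta(B)\delta=0$, which serves for all $k$.

By Lemma~\ref{L:factor}, a nonzero multiple of $\delta$ is the output of a bounded integer flow $f$ of mass zero for $W$. Take a constant integer flow $f^0$, a large sum of cycles, such that $f^0$ and $f^0+f$ are nonnegative. Let $M_0$ be its mass. Adding the same $M-M_0$ paths to both flows, we get trajectories $w,w'$ of $W^{(M)}$ that differ somewhere on $[1-q,0]$. Their images $y=Mc+\theta(B)w$ and $y'=Mc+\theta(B)w'$ agree on $[1,k]$.

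Fix a length such that each word of $X$ of that length determines $q$ consecutive values of $W$. Let $v$ be an extreme point of the convex hull of these words. An occurrence of $Mv$ in $X^{(M)}$ forces every copy to show $v$, so it determines $q$ consecutive values of $W^{(M)}$. By aperiodicity we can alter the paths of $w$ in the remote past, and those of $w'$ in the remote future, so that $Mv$ occurs far to the left in $y$ and far to the right in $y'$.

If $X^{(M)}$ had order $k$, the sequence equal to $y$ on $(-\infty,k]$ and to $y'$ on $[1,\infty)$ would be a trajectory. It would be the image of a trajectory $w''$ of $W^{(M)}$. Solving the recursion forward from the left occurrence of $Mv$ gives $w''=w$ on $[1-q,0]$. Solving it backward from the right occurrence gives $w''=w'$ there, a contradiction.
\end{proof}

\section{The autoregressive property}\label{s5}

We now pass to the Gaussian limit $M\to\infty$. The Markov order may grow with $M$, so we need an estimate that does not involve it. The following is a form of Carleman's inequality for nilpotent operators (see Gil', 2003). Here $\|A\|_2$ is the Hilbert--Schmidt norm and $|\cdot|$ is the Euclidean norm.

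\begin{lemma}\label{L:nil}
Let $A$ be a square matrix, $\alpha$ a row and $\beta$ a column. If $\alpha A^j\beta=0$ for all large $j$, then
$|\alpha A^j\beta|\le|\alpha|\,|\beta|\,\|A\|_2^j/\sqrt{j!}$ for all $j$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the span of the $A^j\beta$, and let $\mathcal N\subset\mathcal K$ consist of the vectors killed by all $\alpha A^j$. Then $A$ is nilpotent on $\mathcal K/\mathcal N$. Compression to $\mathcal K\ominus\mathcal N$ preserves the numbers $\alpha A^j\beta$ and increases none of the norms. So we may assume that $A$ is strictly upper triangular. If $r_i$ are the norms of its rows, repeated use of the Cauchy--Schwarz inequality gives
\[
|A^j\beta|^2\le|\beta|^2\sum_{i_1<\cdots<i_j}r_{i_1}^2\cdots r_{i_j}^2\le|\beta|^2\|A\|_2^{2j}/j!.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:periodic}
Let $X$ be a reduced chain such that $X^{(M)}$ is Markov of finite order for infinitely many $M$. Then for every periodic field $h$ there is a $k$ such that $X$ is AR$(k)$ in $h$.
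\end{lemma}
\begin{proof}
We work under $P_h$. Let $L$ be a large multiple of the period, $Q$ the transition matrix from $S_0$ to $S_L$, and $\pi_0$ the law of $S_0$. We may assume that $Q$ is positive and that $|bQ|\le|b|/2$ for rows $b$ of mass zero. Let $\xi_j$ and $\bY_j$ be the blocks of $X$ and $X^{(M)}$ on $((j-1)L,jL]$, and let $\rho=E\xi_j$. Let $\nu_j\in\Z^{\cS}$ count the copies in each state at time $jL$, and write $\hat\nu=(\nu-M\pi_0)/\sqrt M$. Positive constants $c,C$ below do not depend on $M$ or $j$.

\emph{Step 1. A typical block.} The joint laws of $(S_{t-1},S_t)$ form an $L$-periodic flow of mass one. It is a nonnegative combination of the flows given by simple cycles in $\cS\times\Z/L\Z$. Multiply the coefficients by $M$, round them down, and restore the mass with a bounded number of closed paths of length $L$. The output gives a block $y=y_M$ with $|y-M\rho|\le C$ such that all the events
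\[
E_j=\{\bY_1=\cdots=\bY_j=y\}
\]
have positive probability.

\emph{Step 2. Dimensions.} Let $U$ be the space of final vectors $\partial^+f_L$ of real flows on $[1,L]$ with zero mass and zero output, and put $r=\dim U$. The set $\Omega$ of possible values of $\nu_1$ on $E_1$ lies in a translate of $U$. Hence, for each fixed $a>0$,
\begin{equation}\label{e:count}
\sum_{\nu\in\Omega}e^{-a|\hat\nu|^2}=O(M^{r/2}).
\end{equation}

Record a path on $[1,L]$ by its output and the indicator of its final state. Let $H$ be the span of the differences of records of paths with a common initial state. By (N), $H$ projects onto the output space $\R^L$.

We claim that $H\supset\{0\}\times U$. Take a flow $f$ as in the definition of $U$ and replace it by zero for $t\le L/2$. This violates $R(B)f=0$ at a single time. The right inverse from Lemma~\ref{L:factor} repairs the violation by a change within bounded distance of that time. For large $L$ we obtain a flow with zero output, zero initial vector and the same final vector. It is a linear combination of paths whose coefficients sum to zero for each initial state. This proves the claim, and so $\dim H\ge L+r$.

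\emph{Step 3. A uniform kernel bound.} Put $T(\nu,\nu')=P(\bY_1=y,\ \nu_1=\nu'\mid\nu_0=\nu)$. Given $\nu_0=\nu$, the pair $(\bY_1,\nu_1)$ is a sum of $M$ independent bounded vectors, and $\nu_1$ has mean $\nu Q$. Hoeffding's inequality gives
\begin{equation}\label{e:hoef}
T(\nu,\nu')\le C\exp(-c|\hat\nu'-\hat\nu Q|^2)\le C\exp\bigl(c|\hat\nu|^2/4-c|\hat\nu'|^2/2\bigr),
\end{equation}
where $c$ may be taken as small as we wish.

Suppose that $\nu\ge M\pi_0/2$ entrywise. Divide the copies starting in each state evenly between two groups. By the lattice local limit theorem (Bhattacharya and Rao, 1976), each group sum has point probabilities at most $CM^{-\dim H/2}$. On the event $\nu_1=\nu'$, the final counts of one group deviate from their mean by at least $|\nu'-\nu Q|/2$. Apply Hoeffding's inequality to that group and the point bound to the other. This improves \eqref{e:hoef} by the factor $M^{-(L+r)/2}$.

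For the remaining $\nu$, the quantity $|\hat\nu|^2/M$ is bounded away from zero, so $M^{(L+r)/2}\le Ce^{c|\hat\nu|^2/12}$. In all cases, therefore,
\begin{equation}\label{e:kernel}
T(\nu,\nu')\le CM^{-(L+r)/2}\exp\bigl(c|\hat\nu|^2/3-c|\hat\nu'|^2/2\bigr).
\end{equation}

Take $c$ so small that $Ee^{c|\hat\nu_0|^2/3}$ is bounded in $M$, and put $\kappa=5c/12$. For $\nu,\nu'\in\Omega$ and functions with $|\varphi|,|\psi|\le1$, define
\begin{align*}
A(\nu,\nu')&=M^{L/2}e^{-\kappa|\hat\nu|^2}\,T(\nu,\nu')\,e^{\kappa|\hat\nu'|^2},\\
\alpha_\varphi(\nu)&=M^{L/2+r/4}e^{\kappa|\hat\nu|^2}E[\varphi(\bY_0);\ \bY_1=y,\ \nu_1=\nu],\\
\beta_\psi(\nu)&=M^{-r/4}e^{-\kappa|\hat\nu|^2}E[\psi(\bY_1)\mid\nu_0=\nu].
\end{align*}
By \eqref{e:count} and \eqref{e:kernel}, the norms $\|A\|_2$, $|\alpha_\varphi|$ and $|\beta_\psi|$ are bounded in $M$. Moreover,
\[
\alpha_\varphi A^{j-1}\beta_\psi=M^{Lj/2}E[\varphi(\bY_0)\psi(\bY_{j+1});E_j].
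\]
Consequently the quantity $\Delta_j=M^{Lj}P(E_j)^2\cov(\varphi(\bY_0),\psi(\bY_{j+1})\mid E_j)$, with the covariance taken bilinearly, equals
\[
(\alpha_\varphi\otimes\alpha_1)(A\otimes A)^{j-1}(\beta_\psi\otimes\beta_1-\beta_1\otimes\beta_\psi).
\]
If $X^{(M)}$ is Markov of any finite order, then $\Delta_j=0$ for large $j$. Lemma~\ref{L:nil} then gives
\begin{equation}\label{e:delta}
|\Delta_j|\le C^j/\sqrt{j!}\qquad(j\ge1).
\end{equation}

\emph{Step 4. The limit.} Fix $j$ and let $M\to\infty$ through such values. By the local limit theorem and Hadamard's inequality, $\liminf M^{Lj/2}P(E_j)\ge c^j$. Apply the local limit theorem to $(\bY_0,\ldots,\bY_{j+1})$ as well. It shows that, given $E_j$, the pair $M^{-1/2}(\bY_0-M\rho,\ \bY_{j+1}-M\rho)$ converges in law to a centered Gaussian vector. Its covariance is that of the residuals of $\xi_0$ and $\xi_{j+1}$ after linear regression on $\xi_1,\ldots,\xi_j$, and is bounded in $j$.

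Let $\Gamma_j$ be the cross-covariance of the second residual with the first. Take $\varphi$ and $\psi$ to be the characters of the normalized blocks with frequencies $u$ and $v$, where $|u|,|v|\le1$. The modulus of the limiting conditional covariance is at least
$c|e^{-v^\top\Gamma_ju}-1|\ge c'|v^\top\Gamma_ju|$. Thus \eqref{e:delta} yields
\begin{equation}\label{e:pacf}
\|\Gamma_j\|\le C^j/\sqrt{j!}\qquad(j\ge1).
\end{equation}

\emph{Step 5. Finite order.} Let $\Phi_j,\tilde\Phi_j$ be the forward and backward prediction error polynomials of order $j$ for the stationary vector series $\xi$. Their error covariances $\Sigma_j,\tilde\Sigma_j$ are bounded below by (N). The recursion of Whittle (1963) reads
\[
\Phi_{j+1}=\Phi_j-\Gamma_j\tilde\Sigma_j^{-1}z\tilde\Phi_j,\qquad
\tilde\Phi_{j+1}=z\tilde\Phi_j-\Gamma_j^\top\Sigma_j^{-1}\Phi_j.
\]
By \eqref{e:pacf}, both polynomials are $O(s^j)$ on any disc $|z|\le s$ with $s\ge1$. Hence $\Phi_j$ converges to an entire function $\Phi$ with $\Phi(0)=I$, and $\Phi(B)(\xi_j-\rho)$ is the innovation of $\xi$.

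Let $\Sigma>0$ be the innovation covariance and $G$ the autocovariance generating function of $\xi$. The function $G$ is rational because $\cS$ is finite. The identity $\Phi(z)G(z)\Phi(1/z)^\top=\Sigma$ extends from the unit circle by analytic continuation. It shows that $\Phi$ grows polynomially at infinity, so $\Phi$ is a polynomial. The innovation of each $X_t$ is a linear combination of components of a block innovation, and so involves only finitely many lags. Periodicity gives a common bound $k$.
\end{proof}

It remains to make $k$ independent of the field.

\begin{lemma}\label{L:rank}
Let $\mathcal H$ be the space of fields of a given period, or the space of finitely supported fields. Suppose that a chain $X$ is AR$(K)$ in every $h\in\mathcal H$, where $K$ is minimal and $K\ge1$. Then for some $h\in\mathcal H$ the covariance matrix between $(X_1,\ldots,X_K)$ and $(X_{K+1},\ldots,X_{2K})$ is nonsingular. In particular, $K\le|\cS|$.
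\end{lemma}
\begin{proof}
Let $\phi_t(h)$ be the coefficient of $X_{t-K}$ in the predictor of $X_t$. By minimality it is not identically zero for some $t$, and hence, by shifting, for every $t$. By analyticity the product $\phi_{K+1}\cdots\phi_{2K}$ is not identically zero. The regression matrix of the second block on the first is a product of $K$ companion matrices, and its determinant is this product up to sign. The two blocks are conditionally independent given $S_K$, so their covariance has rank at most $|\cS|$.
\end{proof}

\begin{lemma}\label{L:AR}
Under the assumptions of Lemma~\ref{L:periodic}, $X$ is AR$(|\cS|)$ in every finitely supported field.
\end{lemma}
\begin{proof}
The AR$(k)$ property is the vanishing of certain partial covariances, which are analytic in $h$. By Lemma~\ref{L:periodic} and Baire's theorem, one $k$ works on an open set of fields of a given period. It then works for all fields of that period, and by Lemma~\ref{L:rank} we can take $k=|\cS|$. If $h$ is finitely supported, mixing implies that the laws for its periodic extensions converge to $P_h$ as the period grows. The partial covariances pass to the limit.
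\end{proof}

\section{Rigidity}\label{s6}

Let $X$ be a chain that is AR$(K)$ in every finitely supported field, with $K$ minimal. If $K=0$, the mixed derivatives of $\log Ee^{h\cdot X}$ vanish and $X$ is i.i.d. In the next three lemmas we assume $K\ge1$.

Let $F_s$ be the law of $(X_1,X_2,\ldots)$ given $S_0=s$, and let $V$ be the complex span of these measures. Let $\pi\in V$ be the unconditional law and $\varepsilon\in V^*$ the total mass. The map $\sigma$ that forgets the first coordinate preserves $V$, and $\sigma^j\to\pi\varepsilon$ on $V$.

\begin{lemma}\label{L:ops}
Multiplication by each of $X_1,\ldots,X_K$ preserves $V$, and $\sigma$ is invertible on $V$.
\end{lemma}
\begin{proof}
For a field $u$ on $[-T,0]$ and a bounded random variable $\ell$, define the measure
\[
F_u[\ell]=E[\ell\,e^{u\cdot X};\ (X_1,X_2,\ldots)\in\cdot\,].
\]
Let $\mathcal T_u\subset V$ consist of the $F_u[\ell]$ with $\ell$ affine in $X_{-T},\ldots,X_0$. Let $r$ be the largest dimension of $\mathcal T_u$ over all $T$ and $u$. Below, $h$ denotes a field on $[1,K]$ and $v$ a finitely supported field on $(K,\infty)$. Take $T\ge m$ large and $u$ outside a proper analytic subset. Then $\dim\mathcal T_u=r$, and the determinant of Lemma~\ref{L:rank} in the field $u+h+v$ is not identically zero in $(h,v)$.

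Let $\mathcal L$ be the space of affine functions of $X_{-T},\ldots,X_K$, and put
\[
\Lambda(h)\ell=\sigma^KF_u[\ell\,e^{h\cdot X}],\qquad\ell\in\mathcal L.
\]
By stationarity $\Lambda(h)$ has rank at most $r$. Restrict $h$ to a ball on which this rank is constant and the determinant is not identically zero in $v$.

Suppose that $\Lambda(h)\ell=0$. Then under every $P_{u+h+v}$ the variable $\ell$ has mean zero and is uncorrelated with $X_{K+1},\ldots,X_{2K}$. By the AR$(K)$ property, the regression of this block on its past is an affine function of $X_1,\ldots,X_K$, and for generic $v$ this function is invertible. So $\ell$ is uncorrelated with $X_1,\ldots,X_K$ for generic $v$, and by continuity for all $v$. Exponentials span the functions of any finite block, so
\[
\frac{\partial\Lambda}{\partial h_i}(h)\,\ell=\sigma^KF_u[\ell X_ie^{h\cdot X}]=0,\qquad1\le i\le K.
\]

It follows that the derivatives of a smooth section of $\ker\Lambda(h)$ lie in $\ker\Lambda(h)$. The kernel is therefore independent of $h$. For $\ell$ in it, linear independence of the exponentials $e^{h\cdot w}$ gives $F_u[\ell]=0$. Thus $\ell\mapsto F_u[\ell]$ has rank at most $r$ on $\mathcal L$, and its range must equal $\mathcal T_u$. In particular $X_iF_u[1]=F_u[X_i]\in V$. The measures $F_u[1]$ with generic $u$ span $V$, which proves the first claim.

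Let $D_1$ be multiplication by $X_1$ on $V$. Every $F_u[1]$ has the form $\sigma e^{u_0D_1}F_{u'}[1]$, where $u'_t=u_{t-1}$ for $t\le0$. Hence $\sigma$ maps $V$ onto $V$.
\end{proof}

Define $D_t=\sigma^{1-t}D_1\sigma^{t-1}$ for all $t\in\Z$. For $1\le t\le K$ this is multiplication by $X_t$. Each $D_t$ is diagonalizable, and its eigenvalues are the values of $X$. Any $K$ consecutive $D_t$ commute, and by (N) they are linearly independent together with $I$. Since $\sigma\pi=\pi$ and $\varepsilon\sigma=\varepsilon$,
\begin{equation}\label{e:mgf}
E\exp\sum_{t=i}^jh_tX_t=\varepsilon\,(\sigma e^{h_jD_1})\cdots(\sigma e^{h_iD_1})\,\pi=\varepsilon\,e^{h_jD_j}\cdots e^{h_iD_i}\pi.
\end{equation}
Let $\fg$ be the Lie algebra generated by $I$ and all the $D_t$.

\begin{lemma}\label{L:irr}
$\fg$ acts irreducibly on $V$.
\end{lemma}
\begin{proof}
Let $F\ne0$ belong to an invariant subspace. Choose a cylinder $A=\{X_1=w_1,\ldots,X_i=w_i\}$ with $F(A)\ne0$, a state $s$, and a large $j$. Apply to $F$, in increasing order of $t$, the spectral projections of the $D_t$ that correspond to the event $A\cap\{S_j=s\}$. The result is $F(A\cap\{S_j=s\})\,\sigma^{-j}F_s$. By mixing, the coefficient tends to $F(A)P(S_0=s)\ne0$. So for large $j$ the subspace contains every $\sigma^{-j}F_s$, and these span $V$.
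\end{proof}

We use standard facts on semisimple Lie algebras and algebraic groups (Humphreys, 1972, 1975). By irreducibility $\fg=\fs\oplus\C I$ with $\fs$ semisimple. Let $\mathcal G\subset GL(V)$ be the connected algebraic group with Lie algebra $\fg$. It is normalized by $\sigma$. The traceless parts $D_t^0$ of the $D_t$ generate $\fs$.

\begin{lemma}\label{L:sym}
$\fs$ has rank $K$. Its simple ideals are of the form $\mathfrak{sl}_{n_j+1}$, and
\[
V=\bigotimes_j\operatorname{Sym}^{N_j}\C^{n_j+1},\qquad\pi=\bigotimes_jr_j^{N_j},\qquad\varepsilon=\bigotimes_jl_j^{N_j}
\]
for some $N_j\ge1$, columns $r_j$ and rows $l_j$ with $l_jr_j=1$.
\end{lemma}
\begin{proof}
The outer automorphism group of $\fs$ is finite, so by Schur's lemma a positive power of $\sigma$ belongs to $\mathcal G$. Its semisimple part $\tau$ lies in a maximal torus. The eigenvalue $1$ of $\tau$ is simple, with right and left eigenvectors $\pi$ and $\varepsilon$, and all other eigenvalues are smaller in modulus. Hence $\pi$ spans a weight space, and its weight $\lambda$ is the only maximizer of $\mu\mapsto\log|\mu(\tau)|$ among the weights. We can therefore choose positive roots so that $\lambda$ is the highest weight. The functional $\varepsilon$ kills the other weight spaces.

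Consider the bilinear form
\begin{equation}\label{e:form}
(A,A')\mapsto\varepsilon AA'\pi-(\varepsilon A\pi)(\varepsilon A'\pi),\qquad A,A'\in\fg.
\end{equation}
In a root basis its only possibly nonzero entries are $\varepsilon E_\alpha E_{-\alpha}\pi=\lambda(H_\alpha)$ with $\alpha>0$. Its rank is thus the number $b$ of positive roots that are not orthogonal to $\lambda$.

We claim that $b\le K$. The products $c\,z_0^{D_0}z_{-1}^{D_{-1}}\cdots z_{-T}^{D_{-T}}$, with nonzero complex parameters, have an irreducible Zariski closure in $\mathcal G$. These closures increase with $T$, so they stabilize at some $Z$. We have $\sigma Z\sigma^{-1}\subset Z$, with equality by dimension. Since $Z$ is invariant under left multiplication by $z^{D_0}$, it is invariant under every $z^{D_t}$. Hence $Z=\mathcal G$. Conjugation by a power of $\sigma$ shows that the products over times $1,\ldots,T$ are also dense for large $T$.

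Pull back the function $\log\varepsilon gg'\pi$, parametrizing $g$ by the future products and $g'$ by the past products. For positive parameters, \eqref{e:mgf} identifies its mixed Hessian with a covariance matrix between future and past in a field. That matrix has rank at most $K$ by the AR$(K)$ property. The bound extends to complex parameters. Both parametrizations are generically submersive, so the bound holds on $\mathcal G\times\mathcal G$ wherever $\varepsilon gg'\pi\ne0$. At the identity the mixed Hessian is \eqref{e:form}, which proves the claim.

Now take a simple ideal of rank $n$. It acts nontrivially, so some node $i$ of its Dynkin diagram is not orthogonal to $\lambda$. The sums of simple roots along the paths from $i$ to each of the $n$ nodes are $n$ roots counted in $b$. There is at least one more such root in each of the following cases.
\begin{itemize}
\item A second node is not orthogonal to $\lambda$. Take that simple root.
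\item The node $i$ is not an end, or the diagram branches. Take the sum of all simple roots.
\item The diagram has a multiple edge. Take the highest root.
\end{itemize}
So $b\ge\operatorname{rank}\fs$, with equality only if every ideal has type $A$ and its highest weight is a multiple of an end fundamental weight.

Finally, $D_1^0,\ldots,D_K^0$ span a toral subalgebra of dimension $K$. Therefore
\[
K\le\operatorname{rank}\fs\le b\le K,
\]
and equality holds throughout. This gives the form of $\fs$ and $V$. The vectors $\pi$ and $\varepsilon$ have extreme weights, so they are products of pure powers. They can be normalized as stated because $\varepsilon\pi=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
Sufficiency is clear for i.i.d.\ sequences, and otherwise follows from Lemma~\ref{L:suff}. For necessity we may assume $K\ge1$.

\emph{Interleaving.} By Lemma~\ref{L:sym}, $\fh_t=\operatorname{span}(D^0_{t+1},\ldots,D^0_{t+K})$ is a Cartan subalgebra of $\fs$. It is therefore the direct sum of its intersections with the simple ideals, and so is $J_i=\fh_0\cap\cdots\cap\fh_{i-1}$. If $J_{i+1}=J_i$, then $J_i$ is invariant under conjugation by $\sigma$. It then lies in every $\fh_t$, so it is central and hence zero. Thus the dimensions decrease strictly until they reach zero, and $\dim J_K\le1$.

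As $D_K^0\in J_K$, the element $D_K^0$ lies in a single simple ideal. Conjugation by $\sigma$ permutes the ideals, and the $D_t^0$ generate $\fs$. So the ideals form one cycle $\fs_0,\ldots,\fs_{d-1}$, with $D_t^0\in\fs_{t\bmod d}$. All $n_j$ have a common value $n$, and $K=dn$. All $N_j$ have a common value $N$, because the irreducible $\fs_j$-submodules of $V$ have the same dimension for each $j$.

\emph{Two eigenvalues.} Regard $D_t^0$ as a matrix $b_t\in\mathfrak{sl}_{n+1}$. The matrices $b_t,b_{t+d},\ldots,b_{t+(n-1)d}$ span a Cartan subalgebra. Together with $I$ they span all diagonal matrices in some basis. Let $\mathcal A_i$ be the unital associative algebra generated by the first $i$ of them.

If $\mathcal A_{i+1}=\mathcal A_i$ for some $i<n$, then $b_{t+id}$ is a polynomial in its $i$ predecessors. This property survives shifts of $t$ by $d$, since automorphisms of $\mathfrak{sl}_{n+1}$ have the form $x\mapsto gxg^{-1}$ or $x\mapsto-gx^\top g^{-1}$. All $b_t$ in that residue class would then commute, although they generate $\mathfrak{sl}_{n+1}$. So the dimensions of the $\mathcal A_i$ increase strictly up to $\dim\mathcal A_n=n+1$, and $\dim\mathcal A_1=2$.

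Hence $b_t$ has exactly two eigenvalues. The spectrum of $D_t$, which is the set of values of $X$, is then a progression $c,c+a,\ldots,c+Na$ with $a>0$. Moreover, $(D_t-c)/a$ is the Lie algebra action on $\operatorname{Sym}^N\C^{n+1}$ of an idempotent matrix $p_t$. Formula \eqref{e:mgf} becomes
\begin{equation}\label{e:power}
E\prod_tz_t^{(X_t-c)/a}=\prod_{j=0}^{d-1}Q_j(z)^N,\qquad
Q_j(z)=l_j\prod_{t\equiv j\ (\mathrm{mod}\ d)}\bigl(I-p_t+z_tp_t\bigr)\,r_j.
\end{equation}
Here $t$ ranges over a finite interval, with later times on the left.

\emph{Positivity.} Write $Q_j=\sum_wq(w)z^w$, where the $w$ are binary strings. Then $\sum q(w)=1$, and $Q_j^N$ has nonnegative coefficients. Every $w$ with $q(w)\ne0$ is a vertex of the convex hull of the support of $q$. If $w,w'$ are adjacent vertices, the coefficients of $z^{Nw}$ and $z^{(N-1)w+w'}$ in $Q_j^N$ are $q(w)^N$ and $Nq(w)^{N-1}q(w')$. So $q(w')/q(w)>0$. The graph of a polytope is connected, so all nonzero $q(w)$ have the same argument. As their sum is one, they are positive.

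The polynomials $Q_j$ are consistent as the interval varies, so they define binary processes $\eta^j$. Each $Q_j$ is determined by its $N$th power and its normalization. By \eqref{e:power} and the stationarity and mixing of $X$, the $\eta^j$ therefore have a common stationary mixing law.

A product of factors $p_t$ or $I-p_t$ over $n$ consecutive times in a residue class is the projection onto a joint eigenspace. These eigenspaces are $n+1$ lines. So the product has rank at most one, which makes $\eta^j$ Markov of order $n$. The product is nonzero for only $n+1$ strings, and by (N) all of them are words. Thus $\eta^j$ is a Sturmian chain, and \eqref{e:power} says that $(X-c)/a$ has the law \eqref{e:bin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose that $X=c+\theta(B)W$, where $W$ is a chain and $\theta$ vanishes at no root of unity. A finite-valued solution of $\theta(B)\delta=0$ on $\Z$ is periodic, since the recursion can be solved in both directions. Its discrete Fourier transform vanishes, so $\delta=0$. Thus $\theta(B)$ is injective on the trajectories of $W^{(M)}$, and by compactness its inverse is a block function. By Lemma~\ref{L:block},
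\begin{equation}\label{e:equiv}
X^{(M)}\text{ has finite Markov order}\iff W^{(M)}\text{ has finite Markov order}.
\end{equation}
Together with Lemma~\ref{L:suff}, this shows that (c) implies (b). Trivially (b) implies (a).

Assume (a), and factor $X$ as in Lemma~\ref{L:factor}. By Lemma~\ref{L:glue}, $\theta$ vanishes at no root of unity. By \eqref{e:equiv} the reduced chain $W$ satisfies (a). Lemma~\ref{L:AR} and Theorem~\ref{T:rigid} show that $W$ is i.i.d.\ or an affine image of a binomial Sturmian chain. This is (c).

If one order works for infinitely many $M$, Lemma~\ref{L:glue} also forces $\deg\theta=0$. Conversely, if $\theta$ is constant, the superpositions are i.i.d.\ or have the common order $dn$ by Lemma~\ref{L:suff}.
\end{proof}

\section{Binomial AR$(p)$ time series}\label{s7}

We now make the list explicit. A one-sided sequence is called Sturmian if it has exactly $j+1$ blocks of each length $j$. We use two results of Morse and Hedlund and of Coven and Hedlund (see Lothaire, 2002, Chapters 1 and 2). First, a sequence that is not eventually periodic has at least $j+1$ blocks of each length $j$. Second, the sets of blocks of Sturmian sequences are the sets
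\[
\mathcal W_j(\alpha)=\bigl\{(\lfloor x+t\alpha\rfloor-\lfloor x+(t-1)\alpha\rfloor)_{t=1}^j:\ x\in\R\bigr\}
\]
with $\alpha\in(0,1)$ irrational. The argument below is the evolution of word graphs used by Arnoux and Rauzy (1991).

\begin{theorem}\label{T:words}
The words of length $n$ of a Sturmian chain of order $n$ form a set $\mathcal W_n(\alpha)$ with $\alpha$ irrational, and every such set occurs.
\end{theorem}
\begin{proof}
The number of words of a chain increases strictly with their length, so a Sturmian chain has $j+1$ words of each length $j\le n$. Put $j=n-1$, and take the words of length $j$ as vertices and those of length $j+1$ as edges. This graph is strongly connected, with $j+1$ vertices and $j+2$ edges. Such a graph is the union of two simple cycles, of lengths $a\le b$, that share a path or a single vertex.

In the first case its line graph is of the same kind at level $j+1$, with the same cycle lengths. In the second case delete from the line graph the edge that allows the shorter cycle to be repeated. The result is of the same kind, with cycle lengths $b$ and $a+b$. Continue indefinitely. Since $a+b\ge j+2$, the second case recurs, so the shorter length tends to infinity.

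The sequences that are paths in all these graphs form a nonempty closed shift-invariant set without periodic points. Any one of them has at least $j+1$ blocks of each length $j$, hence exactly that many. It is therefore Sturmian and contains all the given words.

Conversely, the graph with vertices $\mathcal W_n(\alpha)$ and edges $\mathcal W_{n+1}(\alpha)$ is strongly connected and aperiodic, because every power of an irrational rotation is minimal. Any positive transition probabilities on its edges define a Sturmian chain.
\end{proof}

Write $Y_t$ for the sum of $M$ copies of a Sturmian chain. Let $\beta\circ k$ denote a binomial variable with $k$ trials and success probability $\beta$, drawn independently at each use. If the words of length $n$ are those with at most one $1$, the proof of Lemma~\ref{L:suff} gives
\[
Y_t=\beta_1\circ Y_{t-n}+\beta_0\circ(M-Y_{t-1}-\cdots-Y_{t-n}).
\]
For $n=1$ this is McKenzie's model. In general the components are renewal processes with a dead time, that is, the sticky rods of Bakhti et al.\ (2013).

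For an example in which neither the ones nor the zeros form a renewal process, concatenate the strings $01$ and $01001$ independently, with probabilities $\beta$ and $1-\beta$, where $0<\beta<1$. The stationary version is Markov of order $4$, with words $0101$, $1010$, $0100$, $1001$ and $0010$. The next letter is $1$ after $0100$ and $0010$, is $0$ after $0101$ and $1001$, and is $1$ with probability $\beta$ after $1010$. Solving for the number of copies showing each word yields
\[
Y_t=2M-Y_{t-1}-Y_{t-2}-Y_{t-3}-Y_{t-4}+\beta\circ(Y_{t-2}+Y_{t-3}+Y_{t-4}-M).
\]
This is a fourth order Markov chain with a linear conditional mean. Its marginal distribution is binomial with parameters $M$ and $(2-\beta)/(5-3\beta)$.

More generally, the proof of Lemma~\ref{L:suff} shows that every $W$ in Theorem~\ref{T:main}(c) satisfies $\phi(B)(W_t-EW_t)=Z_t$, with $\phi$ a polynomial and $Z_t$ martingale differences. Hence a chain whose superpositions are all Markov satisfies an ARMA equation $\phi(B)(X_t-EX_t)=\theta(B)Z_t$ with martingale difference noise. For instance, let $W$ be a mixing two-state chain and $X_t=2W_t+W_{t-1}$. Every $X^{(M)}$ is Markov, but the minimal orders tend to infinity by Lemma~\ref{L:glue}.

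Finally, consider the setting of Theorem~2 of Koshkin and Cui (2011). There $X$ is a renewal sequence with lifetime probabilities $0<f_1<1$ and $f_j=f_3r^{j-3}>0$ for $j\ge3$. Suppose that its superpositions have order two for infinitely many $M$. Since $X$ is binary, Theorem~\ref{T:main} makes it a process \eqref{e:bin} with $N=1$. If $d=1$ then $n=1$, because all four words of length two occur. If $d\ge2$, the residue class of $1$ is independent of $X_0$, while past and future are independent given $X_0=1$. Then $X$ is i.i.d. In both cases $X$ has order one, which means that $f_2=(1-f_1)(1-r)$. For all other parameters the asserted second order Markov property fails once $M$ is large. The ARMA factorization in that paper is not affected.

\section{Conclusions}\label{s8}

Among bounded mixing count series, those whose superpositions are all Markov are moving averages, free of roots of unity, of i.i.d.\ sequences and binomial Sturmian chains. If the series is dependent and the order stays bounded, the binomial marginal and the thinning recursion are forced, up to location and scale.

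Our results do not classify the chains for which one prescribed superposition is Markov. Further examples do occur there. The sum of two copies of any first order chain on $\{0,1,3\}$ is Markov, since it reveals the unordered pair of states. We have also not estimated how large $M$ must be for the Markov property to fail. Unbounded counts, which include the INAR models, would need a different argument, because Lemma~\ref{L:ops} relies on finite dimension.

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arnoux, P. and Rauzy, G. (1991). Repr\'esentation g\'eom\'etrique de suites de complexit\'e $2n+1$. \emph{Bull. Soc. Math. France} 119, 199--215.

Bakhti, B., M\"uller, G. and Maass, P. (2013). Interacting hard rods on a lattice: distribution of microstates and density functionals. arXiv:1312.4142.

Bhattacharya, R. N. and Rao, R. R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

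Blight, P. A. (1989). Time series formed from the superposition of discrete renewal processes. \emph{J. Appl. Probab.} 26, 189--195.

Cui, Y. and Lund, R. (2009). A new look at time series of counts. \emph{Biometrika} 96, 781--792.

Gil', M. I. (2003). \emph{Operator Functions and Localization of Spectra}. Springer.

Gurvits, L. and Ledoux, J. (2005). Markov property for a function of a Markov chain: a linear algebra approach. \emph{Linear Algebra Appl.} 404, 85--117.

Humphreys, J. E. (1972). \emph{Introduction to Lie Algebras and Representation Theory}. Springer.

Humphreys, J. E. (1975). \emph{Linear Algebraic Groups}. Springer.

Kemeny, J. G. and Snell, J. L. (1960). \emph{Finite Markov Chains}. Van Nostrand.

Koshkin, S. and Cui, Y. (2011). Binomial ARMA count series from renewal processes. arXiv:1112.4554.

Kr\"uhner, P. and Larsson, M. (2018). Affine processes with compact state space. arXiv:1706.07579.

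Lothaire, M. (2002). \emph{Algebraic Combinatorics on Words}. Cambridge University Press.

McKenzie, E. (1985). Some simple models for discrete variate time series. \emph{Water Resources Bull.} 21, 645--650.

Percus, J. K. (1976). Equilibrium state of a classical fluid of hard rods in an external field. \emph{J. Stat. Phys.} 15, 505--511.

Percus, J. K. (1977). One-dimensional Ising model in arbitrary external field. \emph{J. Stat. Phys.} 16, 299--309.

Percus, J. K. (1982). One-dimensional classical fluid with nearest-neighbor interaction in arbitrary external field. \emph{J. Stat. Phys.} 28, 67--81.

Polderman, J. W. and Willems, J. C. (1998). \emph{Introduction to Mathematical Systems Theory}. Springer.

Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete} 27, 37--46.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 129--134.

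Wolpert, R. L. and Brown, L. D. (2021). Markov infinitely-divisible stationary time-reversible integer-valued processes. arXiv:2105.14591.
\par}

\end{document}
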